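# In-sample Calibration of MMDCP: Distribution-free Coverage and FDR Guarantees at a Cost of $d+\log^* n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Mahalanobis Distance Conformal Prediction (MMDCP) estimates the means and variances of a class from $n$ observations in $\mathbb R^d$ and calibrates its $p$-values on the same observations. We ask how much this reuse can cost when nothing is assumed about the distribution. We prove that the class-wise false discovery rate (CW-FDR) and its summarized version (SCW-FDR) are at most $C\alpha(d+\log^* n)$, where $\log^*$ is the iterated logarithm. Whenever $d\ge\log^* n$ and $\alpha(n+1)\ge1$, the worst case is of exact order $\min\{1,\alpha d\}$. Uniform convergence gives only $\alpha d\log(n/d)$. A rank offset of order $d+\log^* n$, together with a factor $1+\varepsilon$, restores finite-sample coverage and FDR control without sample splitting. These results follow from a new inequality for scores that are rational functions of sample moments. With $D$ parameters and bounded degree, in-sample calibration costs $O(D+\log^* n)$ ranks, and both terms are necessary. In particular, there is a score depending on a single sample mean whose worst-case FDR tends to one as $n$ grows.

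*Keywords:* Modified Mahalanobis distance, Data reuse, Conformal $p$-values, Tolerance regions, Multiple hypothesis testing

## 1 Introduction

We study classification and outlier detection when one sample is used both to fit a nonconformity score and to calibrate it. Conformal inference (Vovk et al., 2005) normally avoids this reuse. Bates et al. (2023) hold out a calibration sample and show that the Benjamini–Hochberg (BH) procedure then controls the FDR. Other methods restore exchangeability by including test points in the fit (Marandon et al., 2024; Lee et al., 2025; Huo et al., 2025).

The MMDCP procedure of Lin et al. (2025) does neither. It fits a diagonal Mahalanobis distance, of the kind used by Ro et al. (2015), once per class, and ranks each test score among the in-sample scores. Its authors note that these scores are not exchangeable, and they state guarantees under regularity conditions for sufficiently large samples. Barber et al. (2021) analyse in-sample calibration in regression under a stability assumption. We ask what MMDCP guarantees for every distribution and every sample size.

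This question turns on the smallest $p$-values. The BH thresholds can be of order $1/n$, so an error of $B/n$ in the null distribution can multiply the FDR by $B$. An approximation of order $\sqrt{\log n/n}$, as stated by Lin et al., gives no information at that scale.

The best assumption-free bound that we know comes from uniform convergence over axis-parallel ellipsoids (Blumer et al., 1989; Anthony and Shawe-Taylor, 1993). It gives $B$ of order $d\log(n/d)$. The logarithm has been removed for stable compression schemes (Bousquet et al., 2020) and for majority votes (Hanneke, 2016; Aden-Ali et al., 2024). These results do not cover MMDCP, whose acceptance region is a single ellipsoid that depends on every observation.

We use a different property: any part of the sample affects the fitted score only through a short vector of sums. This leads to three results.

First, for scores built from sample moments, we replace the factor $\log n$ by an additive term $\log^* n$, simultaneously over all thresholds. Second, we determine the order of the worst-case FDR of MMDCP, and of the rank offset needed to remove the inflation, for $d\ge\log^* n$. This range contains every $d\ge4$ when $n\le10^{10^6}$. Third, we show that the term $\log^* n$ cannot be removed from the general inequality.

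Section 2 describes the scores and the algorithm. Section 3 gives the upper bounds, and Section 4 gives examples that attain them. Section 5 concludes. All proofs are in the Appendix.

## 2 MMDCP and Its Offset Version: Models and Algorithms

### 2.1 Models and Notation

Class $k\in[K]$ has distribution $P_k$ on $\mathbb R^d$ and training sample $X^k_1,\dots,X^k_{n_k}$, with $n_k\ge2$. Write $\mathcal D$ for all the training data. The test points are $Z_1,\dots,Z_m$, and their labels are treated as fixed. Let $\mathbf T_0^k$ index the test points of class $k$, and put $m_k=|\mathbf T_0^k|$. These sets are disjoint. The remaining test points are outliers with arbitrary distributions.

If $\mathbf R_k$ is the set of test points rejected from class $k$, the error rates of Lin et al. are

$$
\text{CW-FDR}_k=\mathbb E\frac{|\mathbf R_k\cap\mathbf T_0^k|}{\max\{1,|\mathbf R_k|\}},\qquad
\text{SCW-FDR}=\mathbb E\frac{\sum_k|\mathbf R_k\cap\mathbf T_0^k|}{\sum_k\max\{1,|\mathbf R_k|\}}.
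$$

We drop the index $k$ when discussing one class. Logarithms are natural, and $\log^* n$ is the number of times the logarithm must be applied to bring $n$ to at most $1$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

### 2.2 Nonconformity Scores Based on Sample Moments

The score of MMDCP is

$$
\hat s(x)=\sum_{j=1}^d\frac{(x_j-\hat\mu_j)^2}{\hat\sigma_j^2},\tag{1}
$$

where $\hat\mu_j$ and $\hat\sigma_j^2$ are the sample mean and the unbiased sample variance of coordinate $j$.

More generally, a *moment score of order $(D,\Delta)$* has the form

$$
\hat s(x)=s\Big(x;\sum_{i=1}^n\phi(X_i)\Big),\qquad s(x;y)=\sum_{j=1}^{a'}\frac{A_j(x;y)}{B_j(y)}.\tag{2}
$$

Here $\phi:\mathbb R^d\to\mathbb R^a$ and $a+a'\le D$. The functions $A_j(x;\cdot)$ and $B_j$ are polynomials in $y$ of degree at most $\Delta$, where $\Delta\ge1$. The map $\phi$ and the coefficients of $A_j$ are arbitrary Borel functions of $x$. All of these may depend on $n$.

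The score (1) has order $(3d,2)$. To see this, take $\phi(x)=(x_j,x_j^2)_{j\le d}$ and $y=(u_j,v_j)_{j\le d}$, and put

$$
A_j=(x_j-u_j/n)^2,\qquad B_j=(v_j-u_j^2/n)/(n-1).
$$

By Cramer's rule, the Mahalanobis distance with the full sample covariance is also a moment score, with $D=O(d^2)$ and $\Delta=2d$.

### 2.3 The Algorithm

Let $r(x)=\#\{i\le n:\hat s(X_i)\ge\hat s(x)\}$. The $p$-value of MMDCP and its offset version are

$$
\hat p(x)=\frac{1+r(x)}{n+1},\qquad \tilde p(x)=\frac{b+(1+\varepsilon)r(x)}{n}.\tag{3}
$$

> **Algorithm 1: MMDCP and offset MMDCP**
>
> **Input:** training data, test points and a level $\alpha\in(0,1)$. The offset version also takes $\varepsilon\in(0,1]$ and offsets $b_k>0$.
>
> For each class $k$:
>
> 1. Fit the score (1) on the whole training sample of the class.
> 2. Compute the $p$-values (3) for all test points.
> 3. For MMDCP, apply BH to the values $\hat p$ at level $\lfloor(n_k+1)\alpha\rfloor/(n_k+1)$. For offset MMDCP, apply BH to the values $\tilde p$ at level $\alpha$. Call the rejection set $\mathbf R_k$.
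>
> **Output:** the prediction sets $\hat C(Z_i)=\{k:i\notin\mathbf R_k\}$.

## 3 Theoretical Results

Two assumptions are in force throughout.

**Assumption 3.1.** The training sample of class $k$ is i.i.d. from $P_k$. The test points are independent of one another and of $\mathcal D$, and $Z_i\sim P_k$ for $i\in\mathbf T_0^k$.

**Assumption 3.2.** The denominators of the fitted score are almost surely nonzero.

Assumption 3.1 is the sampling model. Assumption 3.2 says only that the score is defined, and it holds for (1) whenever $P_k$ has a density. We impose no condition on moments, correlations or ties.

### 3.1 Theoretical Properties of In-sample $p$-values

For $\varepsilon\in(0,1]$, define the *calibration deficit*

$$
G_\varepsilon=\sup_{t\in\mathbb R}\Big[\,nP\{x:\hat s(x)>t\}-(1+\varepsilon)\,\#\{i\le n:\hat s(X_i)>t\}\Big].
$$

This is a nonnegative function of the training sample. It measures, in ranks, how far the in-sample scores understate the tail of a new score. Our main result is the following.

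**Theorem 1.** *For every moment score of order $(D,\Delta)$, every distribution $P$ and every $n$,*

$$
\mathbb E\,G_\varepsilon\le C_\varepsilon\{D\log(2\Delta)+\log^* n\}.
$$

The proof is in Appendices A.1 and A.2. It fixes one block of the sample and redraws the rest $q$ times. The block enters all $q$ fitted scores through the same vector of sums, so the complexity of that vector is paid once and shared among the $q$ fits. The saving is real wherever the $q$ rejection regions seldom overlap. At a point that is rarely rejected, independence ensures that frequent overlap usually occurs for at most one choice of block.

Because Theorem 1 covers all thresholds at once, it controls the whole conditional distribution of a null $p$-value.

**Corollary 1.** *Let $Z\sim P$ be independent of $\mathcal D$. Almost surely, for all $u\in[0,1]$,*

$$
\mathbb P\{\hat p(Z)\le u\mid\mathcal D\}\le(1+\varepsilon)u+G_\varepsilon/n.
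$$

*Consequently, for $i\in\mathbf T_0^k$, MMDCP satisfies*

$$
\mathbb P\{k\in\hat C(Z_i)\}\ge1-(1+\varepsilon)\alpha-C_\varepsilon\frac{d+\log^* n_k}{n_k}.
$$

The case $u=1/(n+1)$ has a geometric meaning. The smallest ellipsoid $\{\hat s\le t\}$ that contains the sample misses expected probability at most $C(d+\log^* n)/n$.

### 3.2 False Discovery Control

We first consider MMDCP as it stands.

**Theorem 2.** *For all $K$, $m$ and all distributions, MMDCP satisfies*

$$
\text{CW-FDR}_k\le C\alpha\,\frac{m_k}{m}\,(d+\log^* n_k),\qquad
\text{SCW-FDR}\le C\alpha\Big(d+\max_k\log^* n_k\Big).
$$

The offset brings both rates down to the nominal level.

**Theorem 3.** *For each $\varepsilon\in(0,1]$ there is a constant $C'_\varepsilon$ with the following property. If $b_k\ge C'_\varepsilon(d+\log^* n_k)$ for all $k$, then offset MMDCP satisfies*

$$
\text{CW-FDR}_k\le\alpha\frac{m_k}{m},\qquad \text{SCW-FDR}\le\alpha,\qquad \mathbb P\{k\in\hat C(Z_i)\}\ge1-\alpha\quad(i\in\mathbf T_0^k).
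$$

Corollary 1 and both theorems are proved in Appendix A.3. The proofs apply to every moment score, with $D\log(2\Delta)$ in place of $d$.

**Remark 1 (Effect of the offset on power).** Suppose that BH at level $\alpha'=\alpha/(1+2\varepsilon)$ makes $R$ rejections from the values $\hat p$, where $R\ge mb/(\varepsilon\alpha'n)$. Each rejected point then has

$$
\tilde p\le b/n+(1+\varepsilon)\alpha'R/m\le\alpha R/m,
$$

so offset MMDCP rejects all of them. If $b=o(n)$, the condition on $R$ eventually holds whenever a fixed fraction of the test sample is rejected.

### 3.3 Relationship with Uniform Convergence

Theorem 1 cannot follow from the shape of the acceptance regions alone. Let $P$ be uniform on a circle in the plane. Some disc contains the whole sample and excludes the longest arc between consecutive observations. That arc has expected probability $n^{-1}\sum_{j\le n}1/j$, which is of order $(\log n)/n$. Any bound that covers all data-dependent centres must therefore contain a logarithm. Theorem 1 avoids it by using the way in which the centre and scales are estimated.

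## 4 Worst-Case Examples

In both examples $K=1$ and every test point is an inlier. CW-FDR and SCW-FDR then both equal the probability of at least one rejection.

### 4.1 Rare Features: The Term $d$

Put $d'=\min\{d,n\}$ and let

$$
X=U+(1+\sqrt{dn})\,e_\tau.\tag{4}
$$

Here $U$ is uniform on $[0,1]^d$, the $e_j$ are the coordinate vectors, and $e_0=0$. The type $\tau$ is independent of $U$. It equals each of $1,\dots,d'$ with probability $1/n$, and equals $0$ otherwise.

**Theorem 4.** *For the score (1) and the distribution (4), $\mathbb E\,G_\varepsilon\ge d'/4$. Moreover, for $1\le m\le n$,*

$$
\mathbb P\{r(Z_i)=0\text{ for some }i\le m\}\ge\frac{md'}{8n+md'}.
$$

Let $W(\alpha,d,n)$ be the supremum of the CW-FDR of MMDCP over $K$, $m$ and all distributions, with $n_k=n$ for every class. If $\alpha(n+1)<1$, the procedure never rejects. The next corollary treats the remaining case.

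**Corollary 2.**

*(i) If $\alpha(n+1)\ge1$, then*

$$
\frac{\alpha d'}{16+\alpha d'}\le W(\alpha,d,n)\le C\alpha(d+\log^* n).
$$

*If also $d\ge\log^* n$, then $W(\alpha,d,n)$ is within absolute constant factors of $\min\{1,\alpha d\}$. The same statements hold for the SCW-FDR.*

*(ii) Suppose that offset MMDCP with $1\le b\le\alpha n$ controls the CW-FDR at level $\alpha$ for all $m$ and all distributions. Then $b\ge(1-\alpha)d'/16$.*

The proofs are in Appendix A.4. For example, with $\alpha=0.05$ and $d=1000$, the worst-case FDR exceeds $0.75$ for every $n\ge1000$.

**Remark 2.** For $n\ge d$, the distribution (4) has density at most $1$ and variances at least $1/12$. Its correlations are at most $1/(n-1)$ in absolute value, and $\mathbb P(\max_j|X_j|>1)=d/n$. Yet the lower bound in (i) exceeds $\alpha$ whenever $d>16/(1-\alpha)$. The sample size required in the CW-FDR theorem of Lin et al. (2025, Theorem 4) therefore cannot be chosen uniformly over such distributions.

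### 4.2 Nested Atoms: The Term $\log^* n$

On $\mathbb R^4$, consider the moment score of order $(2,2)$ given by

$$
\phi(x)=x_1,\qquad s(x;y)=x_2-(x_3y-x_4)^2.\tag{5}
$$

It depends on the training data only through the sample mean of one coordinate.

**Theorem 5.** *For the score (5) there are distributions $P^{(n)}$ such that, for all large $n$,*

$$
\mathbb E\,G_\varepsilon\ge n\,\mathbb P\{r(Z)=0\}\ge c\log^* n.
$$

*For every fixed $\alpha\in(0,1)$, the procedure without offset, run with this score on $m=\lfloor\alpha(n+1)\rfloor$ inliers, has FDR tending to one.*

The proof is in Appendix A.5. The atoms of $P^{(n)}$ are arranged in levels. Each level reads the counts of all earlier levels from the digits of the sample sum, and uses them to keep unseen atoms ranked above observed ones. The level sizes grow like a tower, so the number of levels is of order $\log^* n$.

Together, Theorems 1, 4 and 5 give the exact order of the worst case. For fixed $\varepsilon$ and $3\le D\le n$, the supremum of $\mathbb E\,G_\varepsilon$ over all distributions and all moment scores of order $(D,2)$ is of order $D+\log^* n$.

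## 5 Conclusion

Calibrating a moment score on its own training sample costs, in the worst case, a number of ranks of order $D+\log^* n$. For MMDCP this gives assumption-free bounds on coverage, CW-FDR and SCW-FDR, and an offset that restores the nominal level.

Two matters remain open. Our constants are not optimized, so Theorem 3 identifies the order of the offset and not a value for practical use. Also, the lower bound $\log^* n$ is proved for the score (5). We do not know whether the score (1) needs this term in the remaining range $d<\log^* n$.

## Appendix A: Proofs

The proofs borrow several devices. The symmetrization with a negative drift in Lemma 1 follows Liang et al. (2015) and Zhivotovskiy and Hanneke (2018). The successive counting in its second case is in the spirit of the blocks of Tukey (1947). Grouping points by their probability of error is an idea used by Aden-Ali et al. (2024). The tower growth in Appendix A.5 resembles that in the privacy lower bounds of Bun et al. (2015).

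We use the following form of Warren's (1968) theorem; see Goldberg and Jerrum (1995, Corollary 2.1). If $H\ge v$, then $H$ real polynomials of degree at most $g\ge1$ in $v$ variables realize at most $(8egH/v)^v$ sign vectors in $\{-1,0,1\}^H$. Padding the list shows that, for every $H$, the number of sign vectors is at most

$$
\{8eg(1+H/v)\}^v.\tag{6}
$$

Probability spaces are completed, so that suprema over Borel parameter sets are measurable.

### A.1 Two Lemmas

**Lemma 1.** *Fix $\delta\in(0,1)$, vectors $w_1,\dots,w_q\in\mathbb R^a$, and a Borel set $E$ with $n'P(E)\le M$. Let $\mathcal U$ consist of the sets*

$$
U=E\cap\bigcup_{c=1}^q\{x:s(x;y+w_c)>t_c\},
$$

*where $t_c\in\mathbb R\cup\{\infty\}$ and $y$ is any vector for which all $B_j(y+w_c)\ne0$. If $X_1,\dots,X_{n'}$ are i.i.d. from $P$, then*

$$
\mathbb E\sup_{U\in\mathcal U}\Big\{(1-\delta)n'P(U)-\sum_{i\le n'}1_U(X_i)\Big\}\le C_\delta\big[q+D\log\{q\Delta(2+M/D)\}\big].
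$$

*Proof.* Let $X'_1,\dots,X'_{n'}$ be an independent copy of the sample. The *trace* of $U$ is the set of those among the $2n'$ indexed points that lie in $U$, and $|U|$ denotes its size. We use Jensen's inequality, the identity

$$
(1-\delta)u'-u=(1-\delta/2)(u'-u)-(\delta/2)(u'+u),
$$

and random swaps of $X_i$ with $X'_i$. They bound the left side of the lemma by

$$
\mathbb E\sup_U\Big\{(1-\delta/2)\sum_i\sigma_i\{1_U(X_i')-1_U(X_i)\}-\frac\delta2|U|\Big\},
$$

where the $\sigma_i$ are independent uniform signs. Given the points, the expression in braces has moment generating function at most $e^{-\delta^2|U|/8}$ at the argument $\delta/2$. The last display is therefore at most

$$
\frac2\delta\,\mathbb E\log\Xi,\qquad \Xi=\sum_{\text{distinct traces}}e^{-\delta^2|U|/8}.\tag{7}
$$

Let $J$ be the number of the $2n'$ points that lie in $E$, so that $\mathbb EJ\le2M$. Put $z_j=1/\prod_cB_j(y+w_c)$. Then

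$$
s(x;y+w_c)=\sum_j z_j\,A_j(x;y+w_c)\prod_{c'\ne c}B_j(y+w_{c'}).
$$

The right side is a polynomial of degree at most $2q\Delta$ in $(y,z)$, which we regard as $D$ variables. Letting $z$ vary freely can only increase the number of sign vectors.

*Case $q\le D$.* An infinite threshold can be replaced by a large finite one without changing the trace. The trace is then determined by the signs of the $qJ$ polynomials $s(x;y+w_c)-t_c$ in the $D+q\le2D$ variables $(y,z,t)$. By (6),

$$
\log\Xi\le2D\log\{16eq\Delta(1+qJ/D)\}.
$$

*Case $q>D$.* For each $c$, order the $J$ points by decreasing $s(\cdot\,;y+w_c)$, breaking ties by index. The $q$ orderings are determined by the signs of at most $qJ^2$ score differences. By (6), at most $\{16eq\Delta(1+qJ^2)\}^D$ tuples of orderings occur.

Fix one tuple. Let $u_c$ be the number of the $J$ points that lie in the $c$-th level set and in no earlier one. These are the first $u_c$ points in the $c$-th ordering among those not already taken. Thus $(u_1,\dots,u_q)$ determines the trace, and $|U|=\sum_cu_c$. Summing $q$ geometric series gives

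$$
\log\Xi\le D\log\{16eq\Delta(1+qJ^2)\}+q\log\frac1{1-e^{-\delta^2/8}}.
$$

Since $q>D$, we have $1+qJ^2\le q^3(1+J/D)^2$.

In both cases $\log\Xi\le C_\delta q+CD\log\{q\Delta(2+J/D)\}$. Substitute this in (7) and apply Jensen's inequality to $J$. $\square$

Now let $\hat A=\{x:\hat s(x)>T\}$, where $T\in\mathbb R\cup\{\infty\}$ is any Borel function of the sample. For a nonempty block $I\subseteq[n]$, write

$$
N_I(A)=\sum_{i\in I}1_A(X_i),\qquad h_I(x)=\mathbb P\{x\in\hat A\mid X_i,\ i\in I\}.
$$

**Lemma 2.** *For every fixed Borel set $E$ with $nP(E)\le M$ and every integer $q\ge1$,*

$$
\mathbb E N_I(\hat A\cap E)\ge(1-\delta)|I|\int_E\mathbb E\,\frac{1-\{1-h_I(x)\}^q}{q}\,dP(x)-C_\delta\Big[1+\frac Dq\log\{q\Delta(2+M/D)\}\Big].
$$

*Proof.* Keep the observations in $I$, and draw $q$ independent copies of the other observations. Let $\hat A_1,\dots,\hat A_q$ be the resulting sets. Let $w_c$ be the sum of $\phi$ over the $c$-th copy.

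The set $U=E\cap\bigcup_c\hat A_c$ almost surely belongs to the class $\mathcal U$ of Lemma 1, with $y=\sum_{i\in I}\phi(X_i)$. The $w_c$ are independent of the block. Applying Lemma 1 conditionally on them gives

$$
(1-\delta)|I|\,\mathbb EP(U)-\mathbb EN_I(U)\le C_\delta\big[q+D\log\{q\Delta(2+M/D)\}\big].
$$

Given the block, the sets $\hat A_c$ are independent copies of $\hat A$. Hence

$$
\mathbb EP(U)=\int_E\mathbb E\big[1-\{1-h_I(x)\}^q\big]\,dP(x),\qquad \mathbb EN_I(U)\le q\,\mathbb EN_I(\hat A\cap E).
$$

Dividing by $q$ completes the proof. $\square$

### A.2 Proof of Theorem 1

Choose $\delta=\delta(\varepsilon)$ so that $1/\delta$ is an integer and $1/(1+\varepsilon)\le1-6\delta$. Since $G_\varepsilon\le n$, we may assume that $n\ge1/\delta$. Write $N=N_{[n]}$.

**Step 1: Reduction to one set.** The expression defining $G_\varepsilon$ is right-continuous in $t$. By monotone convergence, it suffices to bound its expected maximum over a finite set of thresholds containing $\infty$, uniformly in that set.

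Let $T$ be the largest maximizer and let $\hat A=\{\hat s>T\}$. The maximum lies between $0$ and $nP(\hat A)$. Its nonnegativity gives

$$
N(\hat A)\le(1-6\delta)\,nP(\hat A).\tag{8}
$$

It is therefore enough to bound

$$
\kappa=n\,\mathbb EP(\hat A)=n\int h\,dP,\qquad\text{where }h(x)=\mathbb P(x\in\hat A).
$$

We may assume that $\kappa\ge D$.

**Step 2: Rarely rejected points.** Split $[n]$ into $1/\delta$ nonempty blocks, each of size at most $2\delta n$. We claim that if $q=1$, or if $h(x)\le\delta^5/q^2$, then

$$
\sum_I|I|\;\mathbb E\,\frac{1-\{1-h_I(x)\}^q}{q}\ge(1-4\delta)\,n\,h(x).\tag{9}
$$

For $q=1$ this follows from $\mathbb Eh_I(x)=h(x)$.

Otherwise, call a block *informed* if $h_I(x)>\delta/q$. These events are independent across blocks. Each has probability at most $qh(x)/\delta$, by Markov's inequality. The probability that two or more blocks are informed is thus at most $q^2h(x)^2/\delta^4\le\delta h(x)$.

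For $0\le u\le\delta/q$ we have $\{1-(1-u)^q\}/q\ge(1-\delta)u$. Hence the left side of (9) is at least

$$
\begin{aligned}
&(1-\delta)\sum_I|I|\;\mathbb P(x\in\hat A,\ I\text{ is not informed})\\
&\qquad\ge(1-\delta)(1-2\delta)\,n\;\mathbb P(x\in\hat A,\text{ at most one block is informed})\\
&\qquad\ge(1-\delta)^2(1-2\delta)\,n\,h(x).
\end{aligned}
$$

This proves (9).

**Step 3: A partition of the space.** Set

$$
q_0=1,\qquad q_1=\lceil100\kappa/D\rceil,\qquad q_{l+1}=\lceil e^{\sqrt{q_l}}\rceil\quad(l\ge1).
$$

Since $q_1\ge100$, for $l\ge1$ we have $q_{l+1}\ge q_l^2$, and hence $q_{l+2}\ge e^{q_l}$. Let $L\ge1$ be the first index with $q_L\ge n$. Then $L\le2\log^* n+1$.

Put $\theta_l=\delta^5/q_l^2$. Partition $\mathbb R^d$ into the deterministic sets

$$
E_0=\{h>\theta_1\},\qquad E_l=\{\theta_{l+1}<h\le\theta_l\}\quad(1\le l<L),\qquad E_L=\{h\le\theta_L\}.
$$

For $l<L$, Markov's inequality gives $nP(E_l)\le\kappa/\theta_{l+1}$. Also $\kappa\le Dq_1$ and $nP(E_L)\le n\le q_L$. Therefore

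$$
nP(E_l)\le D\,\delta^{-5}q_{l+1}^3\qquad(0\le l\le L).
$$

Apply Lemma 2 with $E=E_l$ and $q=q_l$, sum over the blocks, and use (9). This yields

$$
\mathbb EN(\hat A\cap E_l)\ge(1-5\delta)\,n\int_{E_l}h\,dP-C_\delta\Big\{1+\frac{D\log(\Delta q_{l+1})}{q_l}\Big\}.\tag{10}
$$

**Step 4: Summation.** For $l\ge1$ we have $\log q_{l+1}\le\sqrt{q_l}+1$, so

$$
\sum_{l\ge1}\frac{\log(\Delta q_{l+1})}{q_l}\le C\log(2\Delta).
$$

For $l=0$ we have $\log(\Delta q_1)\le\log(101\Delta)+\log(\kappa/D)$. Summing (10) over $l$ and comparing with (8) gives

$$
\delta\kappa\le C_\delta\{\log^* n+D\log(2\Delta)+D\log(\kappa/D)\}.
$$

There is a constant $C''_\delta$ such that $C_\delta\log u\le\delta u/2+C''_\delta$ for all $u\ge1$. The last term can thus be absorbed into the left side, and $\kappa\le C_\varepsilon\{D\log(2\Delta)+\log^* n\}$. $\square$

### A.3 Proofs of Corollary 1 and Theorems 2 and 3

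Let $j$ be an integer with $0\le j<n$, and let $t$ be the $(j+1)$-th largest training score. Then $\{x:r(x)\le j\}=\{\hat s>t\}$, and at most $j$ training scores exceed $t$. Thus

$$
\mathbb P\{r(Z)\le j\mid\mathcal D\}\le\{(1+\varepsilon)j+G_\varepsilon\}/n.\tag{11}
$$

This extends to all real $j\ge0$ by rounding down, and it is trivial for $j\ge n$.

*Corollary 1.* For $u\le1$, the inequality $\hat p\le u$ implies $r\le nu$. The first claim follows from (11). BH rejects only $p$-values that are at most $\alpha$, so Theorem 1 gives the second claim. $\square$

For the theorems, note that the $p$-values $p_1,\dots,p_m$ of a class are independent given $\mathcal D$. Suppose that each null satisfies $\mathbb P(p_i\le u\mid\mathcal D)\le\Lambda u$ for all $u\in[0,1]$, where $\Lambda$ is a function of $\mathcal D$.

Consider BH at level $\beta\le\alpha$, and let $R^{(i)}$ be its number of rejections after $p_i$ is replaced by $0$. Hypothesis $i$ is rejected exactly when $p_i\le\beta R^{(i)}/m$, and the number of rejections is then $R^{(i)}$. This is the usual leave-one-out description of the procedure of Benjamini and Hochberg (1995). Since $R^{(i)}$ does not depend on $p_i$,

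$$
\text{CW-FDR}_k=\sum_{i\in\mathbf T_0^k}\mathbb E\,\frac{1\{p_i\le\beta R^{(i)}/m\}}{R^{(i)}}\le\alpha\,\frac{m_k}m\,\mathbb E\Lambda.\tag{12}
$$

Moreover, $\text{SCW-FDR}\le\sum_k\text{CW-FDR}_k$ and $\sum_km_k\le m$. It remains to find $\Lambda$ in each case.

*Theorem 2.* The event $\hat p\le u$ is empty unless $u\ge1/(n+1)$, in which case $1/n\le2u$. Corollary 1 with $\varepsilon=1$ allows $\Lambda=2+2G_1$. Now apply Theorem 1 and (12). $\square$

*Theorem 3.* Put $\gamma=\varepsilon/3$, so that $(1+\gamma)^2\le1+\varepsilon$. The event $\tilde p\le u$ is empty unless $u\ge b/n$, and it implies $r\le nu/(1+\varepsilon)$. By (11) with $\gamma$ in place of $\varepsilon$, we may take

$$
\Lambda=\frac1{1+\gamma}+\frac{G_\gamma}b.
$$

By Theorem 1, a large enough $C'_\varepsilon$ ensures that $\mathbb EG_\gamma/b\le\gamma/(1+\gamma)$. Then $\mathbb E\Lambda\le1$. The FDR bounds follow from (12), and the miscoverage probability is at most $\mathbb P(\tilde p\le\alpha)\le\alpha$. $\square$

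### A.4 Proofs of Theorem 4 and Corollary 2

*Theorem 4.* The training scores (1) are nonnegative and sum to $d(n-1)$. Suppose that a type $j\ge1$ is absent from the training sample. Then $\hat\mu_j\in[0,1]$ and $\hat\sigma_j^2\le1$. Every point of type $j$ therefore has score at least $dn$, and so has $r=0$.

Each type is absent with probability $(1-1/n)^n\ge1/4$. Taking $t$ to be the largest training score gives $\mathbb EG_\varepsilon\ge d'/4$.

Let $F_j$ be the event that type $j$ is absent from the training sample and present in the test sample. For $m\le n$,

$$
\mathbb P(F_j)\ge\tfrac14(1-e^{-m/n})\ge\frac m{8n}.
$$

Since $1-2/n\le(1-1/n)^2$, the absences of two types from an i.i.d. sample are negatively correlated. So are their presences. The two samples are independent, and hence the $F_j$ are pairwise negatively correlated.

Put $Y=\sum_j1_{F_j}$ and $\lambda=\mathbb EY\ge md'/(8n)$. Then $\mathbb EY^2\le\lambda+\lambda^2$. The Cauchy–Schwarz inequality gives $\mathbb P(Y>0)\ge\lambda/(1+\lambda)$, which is the claimed bound. $\square$

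*Corollary 2.* For (i), take $m=\lfloor\alpha(n+1)\rfloor$, so that $\alpha n/2\le m\le n$. The first BH threshold of MMDCP is then $1/(n+1)$, so any test point with $r=0$ is rejected. Theorem 4 gives the lower bound, and Theorem 2 gives the upper bound.

If $d\le n$, the lower bound is at least $\min\{1,\alpha d\}/17$. If $d>n$, then $\alpha d'\ge1/2$ and it is at least $1/33$. This proves the statement about the order of $W$.

For (ii), take $m=\lfloor\alpha n/b\rfloor$, so that $\alpha n/(2b)\le m\le n$. A point with $r=0$ has $\tilde p\le\alpha/m$ and is rejected. FDR control and Theorem 4 force $\alpha d'/(16b)\le\alpha/(1-\alpha)$. $\square$

### A.5 Proof of Theorem 5

**Step 1: The levels.** Let $L=\lfloor(\log^* n)/4\rfloor$, and take $n$ large enough that $L\ge2$. Define $M_0=0$ and, for $1\le l\le L$,

$$
\mathcal V_l=\prod_{u=1}^{M_{l-1}}\{0,1,\dots,u+L\},\qquad M_l=M_{l-1}+|\mathcal V_l|.
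$$

The set $\mathcal V_1$ contains only the empty vector. Level $l$ consists of the indices $M_{l-1}<t\le M_l$, labelled bijectively by $\mathcal V_l$.

We check that $M_L\le n/2$. Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=e^{\mathrm{tw}(j)}$. The numbers $M'_l=M_l+L+1$ satisfy $M'_0\le\mathrm{tw}(L)$ and

$$
M'_l\le M'_{l-1}+(M'_{l-1})^{M'_{l-1}}\le\exp(\exp M'_{l-1}).
$$

Thus $M_L\le\mathrm{tw}(3L)$, while $n>\mathrm{tw}(4L-1)\ge2\,\mathrm{tw}(3L)$.

**Step 2: The distribution.** For $v\in\mathcal V_l$ and $i<l$, let $t_i(v)$ be the index in level $i$ labelled by the first $M_{i-1}$ entries of $v$. Put $\sigma_i(v)=1$ if $v_{t_i(v)}>0$, and $\sigma_i(v)=-1$ otherwise.

Let $\rho\in(0,1)$. To the index $t$ of level $l$ with label $v$, attach the atom with coordinates

$$
x_1=\rho^t,\qquad x_2=\sum_{i<l}\sigma_i(v)2^{-i},\qquad x_3=\rho^{-M_{l-1}-1/2},\qquad x_4=x_3\sum_{u\le M_{l-1}}v_u\rho^u.
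$$

The distribution $P^{(n)}$ gives mass $1/n$ to each of these $M_L$ atoms. The remaining mass is at $(0,-2,0,0)$, whose score is always $-2$.

**Step 3: The fitted scores.** Let $g_u$ be the number of training points at atom $u$. The atom just described has fitted score

$$
x_2-\rho^{-2M_{l-1}-1}\Big(\sum_{u\le M_L}g_u\rho^u-\sum_{u\le M_{l-1}}v_u\rho^u\Big)^2.
$$

Call the atom *matching* if $v=(g_1,\dots,g_{M_{l-1}})$.

For a matching atom the bracket is $O(\rho^{M_{l-1}+1})$, so the score tends to $x_2$ as $\rho\downarrow0$. For any other atom the bracket has exact order $\rho^u$ for some $u\le M_{l-1}$, so the score tends to $-\infty$.

For given $n$ there are finitely many atoms and count vectors. We may therefore fix $\rho$ so that matching atoms always score within $2^{-L-1}$ of $x_2$, and non-matching atoms always score below $-2$.

**Step 4: Unseen atoms rank first.** Let $\mathcal G$ be the event that $g_u\le u+L$ for all $u$. Since $\mathbb P(g_u\ge j)\le1/j!$,

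$$
\mathbb P(\mathcal G^c)\le\sum_{u\ge1}\frac1{(u+L+1)!}\le\frac1{(L+1)!}.
$$

On $\mathcal G$, every level has exactly one matching atom. Put $\sigma_l=1$ if the matching atom of level $l$ occurs in the training sample, and $\sigma_l=-1$ otherwise. The second coordinate of this atom is $\xi_l=\sum_{i<l}\sigma_i2^{-i}$. Define $\xi_{L+1}\in(-1,1)$ by the same formula.

The difference $\xi_{L+1}-\xi_l$ has sign $\sigma_l$ and absolute value at least $2^{-L}$. Hence every unseen matching atom scores above $\xi_{L+1}$, and every training point scores below it. All unseen matching atoms thus have $r=0$.

**Step 5: Counting the unseen atoms.** Put $Y_l=0$ if level $l$ has a matching atom that occurs in the training sample, and $Y_l=1$ otherwise. The counts $g_1,\dots,g_{M_{l-1}}$ determine $Y_1,\dots,Y_{l-1}$. They also determine the matching atom of level $l$, if there is one.

Given these counts, the count of that atom is binomial with at most $n$ trials and success probability $1/(n-M_{l-1})\le2/n$. So $Y_l=1$ with conditional probability at least $(1-2/n)^n\ge1/16$. It follows that $\sum_lY_l$ stochastically dominates a $\mathrm{Binomial}(L,1/16)$ variable.

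With probability tending to one, $\mathcal G$ holds and $\sum_lY_l\ge L/32$. On this event,

$$
\mathbb P\{r(Z)=0\mid\mathcal D\}\ge\frac L{32n}.
$$

Together with (11) at $j=0$, this proves the first claim.

When $m=\lfloor\alpha(n+1)\rfloor$, any test point with $r=0$ is rejected. The FDR is therefore at least $\{1-o(1)\}\{1-e^{-mL/(32n)}\}$. This tends to one, because $m/n\to\alpha$ and $L\to\infty$. $\square$
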